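\documentclass[11pt,a4paper]{article}
\usepackage[margin=30truemm]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\ob}{\boldsymbol{o}}
\newcommand{\rb}{\boldsymbol{r}}
\newcommand{\sol}{\boldsymbol{s}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\maximize}{maximize}

\begin{document}

\title{On the limits of maximizing a locally monotone $k$-submodular function subject to a matroid constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
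\maketitle

\begin{abstract}
\noindent
Sakaue showed that the greedy algorithm achieves ratio $1/2$ when a monotone $k$-submodular function is maximized over a matroid of rank $M$. That proof needs monotonicity and $k$-submodularity only on feasible solutions. The standard proofs of the better ratio $1-1/\eu$ for $k=1$ need them on larger sets. We determine how far the ratio $1/2$ can be improved as these sets are allowed to grow.

Fix $k\ge1$ and $\gamma\in[0,1]$, and assume only that the objective is monotone and $k$-submodular on every set of at most $(1+\gamma)M$ elements. We prove that the best ratio attainable with polynomially many evaluations is, up to an arbitrarily small loss,
\[
\min\Bigl\{\,1-\frac{1+\gamma^2}{2}\,\eu^{-\gamma},\ \frac{k}{2k-1}\,\Bigr\}.
\]
Exceeding the first term by a constant $\eps$ takes a number of evaluations exponential in $M$ on every matroid with at least $30/(k\eps)$ disjoint bases. The second term is Chen's bound for the unconstrained problem. A randomized polynomial-time algorithm comes within any fixed $\eps$ of the minimum on all matroids.
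\end{abstract}

\section{Introduction}
A set function on a finite set $E$ is {\it submodular} if the gain from adding an element never increases as the set grows. Huber and Kolmogorov~\cite{HK} extended this notion to problems in which each selected element also receives one of $k$ labels. A solution is then a vector $\xb\in\{0,1,\dots,k\}^E$, where $0$ means unselected. Its {\it support} is $\supp(\xb):=\{e\mid\xb(e)\ne0\}$, and its {\it size} is $|\xb|:=|\supp(\xb)|$. A function $f$ of such vectors is {\it $k$-submodular} if
\[
f(\xb)+f(\yb)\ge f(\xb\sqcup\yb)+f(\xb\sqcap\yb)
\]
for all $\xb,\yb$. Here $\xb\sqcap\yb$ keeps the labels on which $\xb$ and $\yb$ agree, and $\xb\sqcup\yb$ keeps the nonzero labels of both, except at elements that have two different nonzero labels. The function is {\it monotone} if labeling an unselected element never decreases it.

For monotone $k$-submodular functions without constraints, Iwata, Tanigawa and Yoshida~\cite{ITY} obtained ratio $k/(2k-1)$. They showed that exceeding $(k+1)/(2k)$ by a constant takes exponentially many evaluations, and Chen~\cite{Chen} recently lowered this bound to $k/(2k-1)$. Ohsaka and Yoshida~\cite{OY} obtained ratio $1/2$ under a bound on the size. Sakaue~\cite{Sakaue} proved that the greedy algorithm has ratio $1/2$ when the support must be independent in an arbitrary matroid. Continuous methods for constrained problems, including non-monotone ones, were developed in~\cite{Aggarwal,WWY,ZHW}. For $k=1$, the optimal ratio under a matroid constraint is $1-1/\eu$~\cite{CCPV,NW}.

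We start from a feature of the proof in~\cite{Sakaue}. It turns an optimal solution into the greedy one by exchanges, and every intermediate vector is feasible. It therefore assumes nothing about $f$ on vectors whose size exceeds the rank $M$. In contrast, the analysis in~\cite{CCPV} considers the union of the current solution and an optimal one, whose size can be about $2M$. The distinction matters when an objective behaves well only on small sets. For example, mutual information in sensor placement is not monotone, and Krause, Singh and Guestrin~\cite{KSG} obtain their guarantee from approximate monotonicity on sets of up to twice the budget. Liu, Chong and Pezeshki~\cite{LCP} study when a function given only on a matroid extends to all sets. (Restricting the sets that may be {\it queried}, as in~\cite{Origin}, is a different question.)

In this paper, we find the exact price of having the hypotheses only up to a size between $M$ and $2M$. Let $(E,\Fl)$ be a matroid of rank $M\ge1$. For $\gamma\in[0,1]$, put
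\[
D_\gamma:=\{\xb\in\{0,1,\dots,k\}^E\mid |\xb|\le(1+\gamma)M\}.
\]
We call $f:D_\gamma\to\R$ {\it $\gamma$-local} if $f(\zeros)=0$ and, for every $S\subseteq E$ with $|S|\le(1+\gamma)M$, the restriction of $f$ to vectors supported in $S$ is monotone and $k$-submodular. Given an evaluation oracle for a $\gamma$-local $f$ and a membership oracle for $\Fl$, we consider
\begin{equation}\label{problem}
\maximize_{\xb\in D_\gamma}\ f(\xb)\qquad\text{subject to }\ \supp(\xb)\in\Fl .
\end{equation}
Ratios of randomized algorithms refer to the expected value of the output. Define
\[
\rho(\gamma):=1-\frac{1+\gamma^2}{2}\,\eu^{-\gamma},\qquad
\tau(k,\gamma):=\min\Bigl\{\rho(\gamma),\frac{k}{2k-1}\Bigr\}.
\]
Since $\rho'(\gamma)=(1-\gamma)^2\eu^{-\gamma}/2$, the function $\rho$ increases strictly from $\rho(0)=1/2$ to $\rho(1)=1-1/\eu$.

\begin{thm}\label{thm:main}
Fix $k\ge1$, $\gamma\in[0,1]$ and $\eps>0$. Problem~\eqref{problem} has a randomized polynomial-time algorithm with ratio $\tau(k,\gamma)-\eps$. Every randomized algorithm with ratio $\tau(k,\gamma)+\eps$ makes $\exp(\Omega(|E|))$ evaluations in the worst case, even on uniform matroids.
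\end{thm}

The theorem has the following consequences for $\gamma$-local functions.
\begin{description}
\item[(a)] For every $k$, the ratio $1/2$ can be improved by at most $\gamma/2$. Any constant improvement must rely on the hypotheses at sizes that exceed the rank by a constant factor.
\item[(b)] For $k\le2$, the threshold reaches $1-1/\eu$ only at $\gamma=1$. For $k=1$, this remains true if $f$ is submodular on all of $2^E$ (negative values on large sets being allowed) and only monotonicity is local.
\item[(c)] For $k\ge3$, the threshold stops growing at the root $\gamma_k<1$ of $\rho(\gamma_k)=k/(2k-1)$. We have $\gamma_3\approx0.32$ and $\gamma_k=(1+o(1))/(2k)$.
\end{description}

Our subject is the range $0<\gamma<1$. At the endpoints, hardness beyond $\rho(\gamma)$ can be read off from earlier work for particular matroids: from~\cite{NW} for $\gamma=1$, and from~\cite{ITY} for $\gamma=0$ by regarding labels as parallel elements. Our lower bound hides a solution in a function that usually depends only on the size, as in~\cite{Chen,ITY,NW,Vondrak}. The new ingredient is the function, whose gains reach zero exactly at size $(1+\gamma)M$.

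The algorithm uses the multilinear extension and the rounding method of~\cite{ZHW}. It reduces the problem to gradient steps through an inequality that is linear in the optimal solution. This framework is due to Pedramfar and Aggarwal~\cite{PA} and was applied to $k$-submodular functions in~\cite{Aggarwal}; it is related to non-oblivious local search~\cite{FW}. What we add is an explicit path on which each element has its own speed, and correction steps that keep the comparison with the optimum within the permitted size.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} shows that it is tight. Section~\ref{sec:concl} states what remains open.

\section{Preliminaries}\label{sec:prelim}
Let $[k]:=\{1,\dots,k\}$. We write $\xb\preceq\yb$ if $\yb$ agrees with $\xb$ on $\supp(\xb)$. For $e\notin\supp(\xb)$ and $i\in[k]$, let $\Delta_{e,i}f(\xb)$ be the change in $f$ when $e$ receives label $i$. A function is {\it orthant submodular} if $\Delta_{e,i}f(\xb)\ge\Delta_{e,i}f(\yb)$ whenever $\xb\preceq\yb$ and $e\notin\supp(\yb)$. Ward and \v{Z}ivn\'y~\cite{WZ} proved that $k$-submodularity is equivalent to orthant submodularity together with $\Delta_{e,i}f+\Delta_{e,j}f\ge0$ for $i\ne j$. Hence a function with $f(\zeros)=0$ is $\gamma$-local if and only if
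\begin{equation}\label{eq:local}
\Delta_{e,i}f(\xb)\ge\Delta_{e,i}f(\yb)\ge0
\end{equation}
for all $\xb\preceq\yb$, $e\notin\supp(\yb)$ and $i\in[k]$ with $|\yb|+1\le(1+\gamma)M$. In particular, some optimal solution of~\eqref{problem} has a base as its support.

Each step of the proof in~\cite[Section~3.2]{Sakaue} deletes one element from a vector supported on a base, and then adds the greedy choice to obtain another such vector. It applies the first inequality of~\eqref{eq:local} to the deletion and the second to the addition, both with $|\yb|=M-1$. Thus the greedy algorithm has ratio $1/2$ for $0$-local functions.

We use two further known results. The {\it base polytope} is the convex hull of the indicator vectors of the bases.

\begin{thm}[Chen~\cite{Chen}]\label{thm:chen}
Fix $k\ge2$ and $\eps>0$. A randomized algorithm with ratio $k/(2k-1)+\eps$ for unconstrained maximization of monotone $k$-submodular functions with $f(\zeros)=0$ makes $\exp(\Omega(|E|))$ evaluations in the worst case.
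\end{thm}

\begin{thm}[Randomized pipage rounding~\cite{CCPV,CVZ}]\label{thm:round}
Given a point $p$ of the base polytope, one can sample in polynomial time a base $B$ such that
\begin{description}
\item[(i)] $\Pr[e\in B]=p_e$ for $e\in E$, and $\Pr[S\subseteq B]\le\prod_{e\in S}p_e$ for $S\subseteq E$;
\item[(ii)] $\Ex\,\psi(B)\ge\Ex\,\psi(R)$ for every submodular $\psi:2^E\to\R$, where $R$ contains each $e$ independently with probability $p_e$.
\end{description}
\end{thm}

Part (ii) is often stated for monotone $\psi$. The general case follows by adding a modular function, which changes both sides equally.

A local function can be extended to all vectors if we give up monotonicity.

\begin{lem}\label{lem:extend}
Let $f$ be $\gamma$-local, $L:=\lfloor(1+\gamma)M\rfloor$, and $U\ge\max f$. Define $\bar f(\xb):=f(\xb)$ if $|\xb|\le L$, and $\bar f(\xb):=-U(|\xb|-L-1)$ otherwise. Then $\bar f$ is orthant submodular, and all its marginal gains lie in $[-U,U]$.
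\end{lem}
\begin{proof}
The bound on the gains follows from $0\le f\le U$. Let $\xb',\xb''$ arise from $\xb$ by labeling one new element each, the two elements being distinct. It suffices to show
$\bar f(\xb')+\bar f(\xb'')\ge\bar f(\xb)+\bar f(\xb'\sqcup\xb'')$.
For $|\xb|\le L-2$ this is~\eqref{eq:local}. For $|\xb|=L-1$ it reads $f(\xb')+f(\xb'')\ge f(\xb)$, which follows from monotonicity. For $|\xb|=L$ it reads $0\ge f(\xb)-U$. For $|\xb|>L$ it is an equality.
\end{proof}

\section{A lower bound for local functions}\label{sec:lower}
This section proves the following theorem. The algorithm in it may know the matroid completely and may use unlimited computation.

\begin{thm}\label{thm:lower}
Let $k\ge1$, $\gamma\in[0,1]$ and $0<\eps\le1/2$. Let $(E,\Fl)$ be a matroid of rank $M$ with $\nu\ge30/(k\eps)$ pairwise disjoint bases. Suppose that, for every $\gamma$-local function, a randomized algorithm makes at most $Q$ evaluations and achieves ratio $\rho(\gamma)+\eps$ on this matroid. Then
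\[
Q\ge\frac{\eps}{2}\,\eu^{\eps M/2}-1 .
\]
\end{thm}

The theorem applies to uniform matroids with $|E|=\nu M$, to partition matroids that allow one element from each of $M$ parts of size $\nu$, and to graphic matroids of large complete graphs. Together with Theorem~\ref{thm:chen}, which concerns the uniform matroid with $M=|E|$, the first example gives the hardness part of Theorem~\ref{thm:main}.

\subsection{Construction of the hard functions}
Put $\delta:=\eps/2$. For $t\in[0,1+\gamma]$, define
\[
a(t):=\begin{cases}\eu^{-t}&(t\le\gamma),\\ \eu^{-\gamma}(1+\gamma-t)&(t\ge\gamma),\end{cases}
\qquad g(t):=\int_0^ta(s)\,ds .
\]
The function $a$ is nonnegative and continuously differentiable, with $a(0)=1$ and $-1\le a'<0$. Moreover,
\begin{equation}\label{eq:g1}
g(1)=1-\eu^{-\gamma}+\eu^{-\gamma}\,\frac{1-\gamma^2}{2}=\rho(\gamma).
\end{equation}
On the region $\{(u,v)\mid u\ge0,\ 0\le v\le1,\ u+v\le1+\gamma\}$, let
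\[
\varphi(u,v):=\begin{cases}g(u+v)&(v\le\delta),\\ g(u+\delta)+(v-\delta)\,a(u+\delta)&(v\ge\delta).\end{cases}
\]
Let $\ob$ be a vector supported on a base. Write $c(\xb)$ for the number of elements $e$ with $\xb(e)=\ob(e)\ne0$, and define
\[
f_{\ob}(\xb):=\varphi\Bigl(\frac{|\xb|-c(\xb)}{M},\frac{c(\xb)}{M}\Bigr)\qquad(\xb\in D_\gamma).
\]

\begin{lem}\label{lem:hard}
The function $f_{\ob}$ is $\gamma$-local and satisfies $f_{\ob}(\ob)\ge1-\delta$. If $c(\xb)\le\delta M$, then $f_{\ob}(\xb)=g(|\xb|/M)$.
\end{lem}
\begin{proof}
Set $t:=u+\min\{v,\delta\}$ and $r:=\max\{v-\delta,0\}$. On both pieces of the region,
\[
\frac{\partial\varphi}{\partial v}=a(t),\qquad
\frac{\partial\varphi}{\partial u}=a(t)+r\,a'(t)=
\begin{cases}\eu^{-t}(1-r)&(t\le\gamma),\\ \eu^{-\gamma}(1+\gamma-t-r)&(t\ge\gamma).\end{cases}
\]
These derivatives are continuous. They are nonnegative because $r\le1$ and $t+r=u+v\le1+\gamma$. They are nonincreasing in $t$ and in $r$, and hence in $u$ and in $v$.

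Giving label $i$ to $e$ increases $v$ by $1/M$ if $\ob(e)=i$, and otherwise increases $u$ by $1/M$. So $\Delta_{e,i}f_{\ob}(\xb)$ is the integral, over a segment of length $1/M$, of a partial derivative determined by $(e,i)$. Passing from $\xb$ to $\yb\succeq\xb$ translates the segment by a nonnegative vector. This proves~\eqref{eq:local}.

Since $a$ is decreasing, $f_{\ob}(\ob)=g(\delta)+(1-\delta)a(\delta)\ge a(\delta)\ge1-\delta$. The last assertion is the first case in the definition of $\varphi$.
\end{proof}

\subsection{Proof for the lower bound}
Apply Theorem~\ref{thm:round} to the average of the indicator vectors of the $\nu$ disjoint bases. Give the elements of the resulting base independent uniform labels, and call the vector $\ob$.

Fix $\xb\in D_\gamma$, and let $j:=\lfloor\delta M\rfloor+1$. By Theorem~\ref{thm:round}(i), $\ob$ agrees with $\xb$ on any given $j$ elements of $\supp(\xb)$ with probability at most $(k\nu)^{-j}$. Since $|\xb|\le2M$ and $\delta k\nu\ge15>2\eu^2$,
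\begin{equation}\label{eq:tail}
\Pr[c(\xb)>\delta M]\le\binom{2M}{j}(k\nu)^{-j}\le\Bigl(\frac{2\eu}{\delta k\nu}\Bigr)^{j}\le\eu^{-\delta M}.
\end{equation}

Fix the random bits of the algorithm and run it on the $\gamma$-local function $\xb\mapsto g(|\xb|/M)$. Its queries and its output are at most $Q+1$ vectors that do not depend on $\ob$. By~\eqref{eq:tail}, all of them satisfy $c(\xb)\le\delta M$, except with probability at most $(Q+1)\eu^{-\delta M}$. When they do, Lemma~\ref{lem:hard} shows that the run on $f_{\ob}$ receives the same answers and returns the same output. By~\eqref{eq:g1}, this output has value at most $\rho(\gamma)$. Its ratio to the optimum is therefore at most
\[
\frac{\rho(\gamma)}{1-\delta}\le\rho(\gamma)+\delta,
\]
where we used $\rho(\gamma)\le3/4\le1-\delta$. In the exceptional case the ratio is at most $1$. Averaging over $\ob$ and the random bits gives
\[
\rho(\gamma)+\eps\le\rho(\gamma)+\delta+(Q+1)\eu^{-\delta M},
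\]
and Theorem~\ref{thm:lower} follows. \qed

\medskip
Both derivatives of $\varphi$ are at most $1$, so $f_{\ob}\le2$. If we extend every $f_{\ob}$ by Lemma~\ref{lem:extend} with $U=2$, the new values do not depend on $\ob$. Hence Theorem~\ref{thm:lower} also holds, with unrestricted queries, for functions that are orthant submodular everywhere and monotone on $D_\gamma$. For $k=1$ these are ordinary submodular functions, as claimed in {\bf(b)}.

\section{A matching algorithm}\label{sec:upper}
We now show that the two lower bounds cannot be combined into a stronger one.

\begin{thm}\label{thm:upper}
For fixed $k\ge1$, $\gamma\in[0,1]$ and $\eps>0$, there is a randomized polynomial-time algorithm for problem~\eqref{problem} with ratio $\tau(k,\gamma)-\eps$.
\end{thm}

The greedy algorithm settles $\gamma=0$, so let $\gamma>0$. Then $\tau(k,\gamma)>\rho(0)$, and we can fix $\beta\in(0,\gamma)$ such that $\alpha:=\rho(\beta)$ satisfies
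\[
\tau(k,\gamma)-\frac\eps2\le\alpha\le\frac{k}{2k-1}.
\]
In this section $\delta$ is the reciprocal of a positive integer, with $\delta\le\min\{(\gamma-\beta)/3,\ \eps/14\}$.

Let $\ob$ be an optimal solution whose support $O$ is a base. We delete the loops of the matroid. If all vectors of size one have value zero, then $f$ vanishes. Otherwise we scale $f$ so that their largest value is $1$. Then $f(\ob)\ge1$, and $f\le2M$ on $D_\gamma$.

\subsection{Continuous relaxation}
Let $\bar f$ be the extension in Lemma~\ref{lem:extend} with $U=2M$, and put $\hat f(\xb):=\bar f(\xb)+\delta|\xb|/M$. This function is orthant submodular. Let
\[
X:=\Bigl\{\xi\in\R_{\ge0}^{E\times[k]}\ \Big|\ \sum_i\xi_{e,i}\le1\text{ for all }e\Bigr\}.
\]
For $\xi\in X$, define $F(\xi):=\Ex\,\hat f(\rb)$, where the entries of $\rb$ are independent and $\Pr[\rb(e)=i]=\xi_{e,i}$ for $i\in[k]$. We write $\ones_{e,i}$ for a unit vector, and $\ones_{\ob}:=\sum_{e\in O}\ones_{e,\ob(e)}$.

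\begin{lem}\label{lem:F}
There is a constant $M_0=M_0(\delta)$ such that the following hold for $M\ge M_0$ and $\xi,h\in X$.
\begin{description}
\item[(i)] $\|\nabla F(\xi)\|_\infty\le3M$.
\item[(ii)] If $\xi\le h$, then $\nabla F(\xi)\ge\nabla F(h)$ and $F(h)\le F(\xi)+\ip{\nabla F(\xi)}{h-\xi}$.
\item[(iii)] If $\|\xi\|_1\le(1+\gamma-\delta)M$, then $\nabla F(\xi)\ge0$.
\end{description}
\end{lem}
\begin{proof}
We have $\partial_{e,i}F(\xi)=\Ex\,\Delta_{e,i}\hat f(\rb_{-e})$, where $\rb_{-e}$ is $\rb$ with $e$ unselected. This gives (i). If $\xi\le h$, the two random vectors can be coupled so that the first is $\preceq$ the second. Orthant submodularity gives the first claim of (ii), and integration along the segment from $\xi$ to $h$ gives the second.

For (iii), the gain $\Delta_{e,i}\bar f(\rb_{-e})$ is always at least $-2M$, and it is nonnegative unless $|\rb|>(1+\gamma)M-1$. If $M\ge2/\delta$, this event requires $|\rb|$ to exceed its mean, which is at most $2M$, by $\delta M/2$. By the Chernoff bound its probability is at most $\eu^{-\delta^2M/18}$. Thus $\partial_{e,i}F(\xi)\ge\delta/M-2M\eu^{-\delta^2M/18}$, which is nonnegative for large $M$.
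\end{proof}

If $M<M_0$, we enumerate all feasible solutions in polynomial time. From now on, $M\ge M_0$.

\subsection{A path for each fractional base}
For $t\in[0,1]$, define
\[
\zeta(t):=\min\{1,\,1+\beta-t\},\qquad
m(t):=\begin{cases}1-(1-\alpha)\eu^{t}&(t\le\beta),\\[2pt] \frac12\bigl(1-\beta^2/\zeta(t)^2\bigr)&(t\ge\beta).\end{cases}
\]
Both cases give $m(\beta)=(1-\beta^2)/2$, and $m$ decreases from $m(0)=\alpha$ to $m(1)=0$. Below, primes denote derivatives at $t\ne\beta$. Differentiating each case gives
\begin{equation}\label{eq:ode}
-(m\zeta)'=1-m .
\end{equation}
The next lemma is the only place where we use $\alpha\le k/(2k-1)$.

\begin{lem}\label{lem:scalar}
For $t\in[0,1]$, we have $m\,(\zeta-1/k)\le(1-m)(1-t)$.
\end{lem}
\begin{proof}
Let $\kappa:=2-1/\alpha$. Since $\kappa\le1/k$, it suffices to prove the inequality with $\kappa$ in place of $1/k$. From $2\eu^\beta\ge2+\beta+\beta^2$ we get $\alpha\ge(1+\beta)/(2+\beta+\beta^2)$, that is,
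\begin{equation}\label{eq:kappa}
\kappa\ge\beta\,\frac{1-\beta}{1+\beta}.
\end{equation}
For $t\ge\beta$ we have $1-t=\zeta-\beta$. After multiplication by $2\zeta^2$, the inequality becomes
\[
(\zeta^2-\beta^2)(\zeta-\kappa)\le(\zeta^2+\beta^2)(\zeta-\beta).
\]
This holds if $\kappa\ge\beta(\zeta-\beta)/(\zeta+\beta)$, which follows from~\eqref{eq:kappa} and $\beta\le\zeta\le1$.

For $t\le\beta$, division by $1-m$ turns the inequality into
\[
\frac{1-\alpha}{\alpha}\Bigl(\frac{\eu^{-t}}{1-\alpha}-1\Bigr)\le1-t .
\]
It is an equality at $t=0$, and we have just proved it at $t=\beta$. The left side is convex, so it holds on $[0,\beta]$.
\end{proof}

For $q\in X$, write $p_e:=\sum_iq_{e,i}$. Let $P$ be the set of $q\in X$ such that $p/(1-\delta)$ lies in the base polytope. It is convex and contains $q^*:=(1-\delta)\ones_{\ob}$. For $q\in P$ and $t\in[0,1]$, define
\begin{align*}
y_e(t)&:=\frac{t}{1-p_e+p_et},&
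z_e(t)&:=\zeta(t)\bigl(1-p_ey_e(t)\bigr),\\
\theta_{e,i}(t)&:=y_e'(t)\,\frac{1-m(t)+m(t)p_e/k}{1-m(t)+m(t)q_{e,i}},&
\xi_{e,i}(t)&:=q_{e,i}\int_0^t\theta_{e,i}(s)\,ds .
\end{align*}
Each $y_e$ increases from $0$ to $1$, with $0<y_e'\le1/\delta$. We also define vectors $u(t),w\in\R^{E\times[k]}$ by
\[
u_{e,i}(t):=p_ey_e(t),\qquad
w_{e,i}:=\int_0^1(1-m(t))\,\theta_{e,i}(t)\,\partial_{e,i}F(\xi(t))\,dt .
\]
We write $\xi^q,u^q,w^q$ when the dependence on $q$ matters. Since $p_ey_e\le p_e\le1$ and $(1-m)\theta_{e,i}\le y_e'$,
\begin{equation}\label{eq:norms}
\|u(t)\|_2^2\le kM,\qquad\|w\|_\infty\le3M .
\end{equation}

The point $q$ is a guess for $q^*$, and $\xi(1)$ is the solution built from this guess. Elements with $p_e$ close to $1$ are labeled early, and the fraction in $\theta_{e,i}$ evens out their label probabilities. In the analysis, $z_e(t)$ is the probability that an element of $O$ still carries its original label at time $t$.

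\begin{lem}\label{lem:path}
For all $q\in P$, $e\in E$ and $i\in[k]$,
\begin{description}
\item[(i)] $\sum_{j}\xi'_{e,j}\le p_ey_e'\le-z_e'$;
\item[(ii)] $-(mz_e)'-m\,\xi'_{e,i}\le(1-m)\,\theta_{e,i}$;
\item[(iii)] $y_e+z_e\le1+\beta$.
\end{description}
\end{lem}
\begin{proof}
We omit the index $e$ and put $d:=1-p+pt$. Then
\[
y'=\frac{1-p}{d^2},\qquad 1-py=d\,y',\qquad 1-y=(1-t)(1-py).
\]
The function $s\mapsto s/(1-m+ms)$ is concave, so
\[
\sum_j\frac{q_j}{1-m+mq_j}\le\frac{p}{1-m+mp/k}.
\]
This is the first inequality of (i). For the second, $-z'=y'(p\zeta-\zeta'd)$ equals $py'$ for $t<\beta$ and $(1+p\beta)y'$ for $t>\beta$.

By~\eqref{eq:ode} and Lemma~\ref{lem:scalar},
\begin{align*}
-(mz)'&=(1-m)(1-py)+m\zeta py'\\
&=y'\bigl(1-m+p\,[\,m\zeta-(1-m)(1-t)\,]\bigr)\\
&\le y'(1-m+mp/k)\\
&=(1-m+mq_i)\,\theta_i=(1-m)\theta_i+m\,\xi_i',
\end{align*}
which is (ii). Finally, $z\le(1-t+\beta)(1-py)\le1-y+\beta$ gives (iii).
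\end{proof}

\subsection{The algorithm and its complexity analysis}
Set
\[
W:=16M^2k|E|,\qquad T:=4MW/\delta^2,\qquad K:=4k/\delta^2,\qquad J:=\{0,\delta^2,2\delta^2,\dots,1\}.
\]
For a point $b\in\R^{E\times[k]}$, let $\Pi(b)$ be a point of $P$ such that
\begin{equation}\label{eq:proj}
\|\Pi(b)-q\|_2^2\le\|b-q\|_2^2+\frac{\delta^2}{2W}\qquad\text{for all }q\in P .
\end{equation}
The Euclidean projection satisfies this without the last term, so any point of $P$ within a suitable inverse-polynomial distance of it will do.

Algorithm~\ref{alg} makes two kinds of steps. Which kind is appropriate depends on the unknown $\ob$. However, only a constant number of corrections are ever needed, so we can try all ways of placing them.

\begin{algorithm}
\caption{Maximizing a $\gamma$-local function over a matroid}\label{alg}
\begin{algorithmic}[1]
\STATE Start a tree whose root is an arbitrary point of $P$.
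\FOR{{\bf each} node $q$ of depth less than $T$, in order of depth}
\STATE Compute an estimate $\tilde w$ of $w^q$, with error at most $\delta/(2M)$ in each entry.
\STATE Add the child $\Pi(q+(\delta/W)\tilde w)$. \hfill({\it ascent})
\IF{the path from the root to $q$ has fewer than $K$ corrections}
\STATE For each $t\in J$, add the child $\Pi(q-(\delta/k)u^q(t))$. \hfill({\it correction})
\ENDIF
\ENDFOR
\STATE Estimate $F(\xi^q(1))$ within $\delta$ at every node. Select a node $q$ with the largest estimate.
\STATE Round $\bar p:=p/(1-\delta)$ to a base $B$ by Theorem~\ref{thm:round}.
\STATE Independently give each $e\in B$ label $i$ with probability $\xi^q_{e,i}(1)/\bar p_e$, and label $0$ with the remaining probability. Give all other elements label $0$.
\RETURN the resulting vector $\sol$.
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:path}(i) gives $\sum_i\xi_{e,i}(1)\le p_e\le\bar p_e$. Hence the labeling step is well defined, and $\sol$ is always feasible.

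A node is determined by its depth and by the positions and parameters of its corrections. So there are at most $(T+1)(T|J|+1)^K$ nodes, which is polynomial because $K$ is constant. Linear optimization over $P$ is a maximum-weight base problem, so the Frank--Wolfe method computes $\Pi$ in polynomial time.

The integrands defining $\xi$ and $w$ have polynomially bounded values and Lipschitz constants. Riemann sums with polynomially many terms therefore give any inverse-polynomial accuracy. The values of $F$ and $\nabla F$ are expectations of polynomially bounded random variables, which can be sampled using $f$ on $D_\gamma$ alone. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates as accurate as required with probability at least $1-\delta$. Thus the algorithm runs in polynomial time.

\subsection{Proof for the approximation ratio}
Call $q\in P$ {\it safe} if $\ip{u^q(t)}{q-q^*}\le\delta M$ for every $t\in J$.

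\begin{lem}\label{lem:key}
If $q$ is safe, then $F(\xi^q(1))+\ip{w^q}{q^*-q}\ge(1-\delta)\,\alpha f(\ob)$.
\end{lem}
\begin{proof}
As a continuous analogue of the intermediate solutions in~\cite{ITY,Sakaue,WZ}, let
\[
h(t):=\xi(t)+\sum_{e\in O}z_e(t)\,\ones_{e,\ob(e)} .
\]
We have $h(0)=\ones_{\ob}$. Also $h(t)\in X$, because $\sum_i\xi_{e,i}\le p_ey_e$ and $0\le z_e\le1-p_ey_e$.

We first bound the size of $h(t)$. Let $\chi$ be the indicator vector of $O$. The function
\[
\ip{u(t)}{q-q^*}=\sum_ep_ey_e(t)\bigl(p_e-(1-\delta)\chi_e\bigr)
\]
has derivative at most $M/\delta$ in absolute value. Since $q$ is safe and $J$ has spacing $\delta^2$, the function is at most $2\delta M$ on $[0,1]$. Hence $\sum_ep_ey_e(p_e-\chi_e)\le2\delta M$. Using $\sum_ep_e=(1-\delta)M$ and Lemma~\ref{lem:path}(iii), we get
\begin{align*}
\|h\|_1&\le\sum_ep_e(y_e+z_e)+\sum_e(\chi_e-p_e)z_e\\
&\le(1+\beta)(1-\delta)M+\zeta\Bigl(\delta M+\sum_ep_ey_e(p_e-\chi_e)\Bigr)\\
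&\le(1+\beta+2\delta)M\le(1+\gamma-\delta)M .
\end{align*}
Lemma~\ref{lem:F} now gives
\begin{equation}\label{eq:grad}
0\le\nabla F(h(t))\le\nabla F(\xi(t)).
\end{equation}

Put $G(t):=F(\xi(t))$ and $H(t):=F(h(t))$, and let $A_e(t):=\partial_{e,\ob(e)}F(\xi(t))\ge0$ for $e\in O$. By Lemma~\ref{lem:F}(ii),
\begin{equation}\label{eq:H}
H\le G+\sum_{e\in O}z_eA_e .
\end{equation}
For $e\in O$, the entry of $h'$ at $(e,\ob(e))$ is $\xi'_{e,\ob(e)}+z_e'$, which is nonpositive by Lemma~\ref{lem:path}(i). All other entries of $h'$ are nonnegative. Therefore~\eqref{eq:grad} yields
\begin{equation}\label{eq:dH}
H'\ge\sum_{e\in O}\bigl(\xi'_{e,\ob(e)}+z_e'\bigr)A_e .
\end{equation}
Recall that $m\ge0$, $m'\le0$, $m(0)=\alpha$ and $m(1)=G(0)=0$. From~\eqref{eq:H} and~\eqref{eq:dH},
\begin{align*}
\alpha f(\ob)\le\alpha H(0)&=\int_0^1(-m'H-mH')\,dt\\
&\le\int_0^1(-m')\,G\,dt+\sum_{e\in O}\int_0^1\bigl(-(mz_e)'-m\,\xi'_{e,\ob(e)}\bigr)A_e\,dt\\
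&\le\int_0^1m\,G'\,dt+\ip{w}{\ones_{\ob}} .
\end{align*}
The last step uses integration by parts and Lemma~\ref{lem:path}(ii). By~\eqref{eq:grad} we have $G'\ge0$, so multiplying by $1-\delta$ gives
\[
(1-\delta)\,\alpha f(\ob)\le\int_0^1m\,G'\,dt+\ip{w}{q^*}.
\]
Finally, $\xi'_{e,i}=q_{e,i}\theta_{e,i}$ implies $\ip{w}{q}=\int_0^1(1-m)\,G'\,dt$. The right side above is thus $G(1)+\ip{w}{q^*-q}$.
\end{proof}

We now prove Theorem~\ref{thm:upper}. Assume that all estimates are accurate. Call a node $q$ {\it good} if
\[
F(\xi^q(1))\ge(1-\delta)\,\alpha f(\ob)-2\delta .
\]
We find a good node by walking down from the root and tracking $\Phi(q):=\|q-q^*\|_2^2$. Points of $P$ have entries in $[0,1]$ that sum to at most $M$. Hence $\Phi(q)\le\|q-q^*\|_1\le2M$. Suppose that the current node $q$ is not good.

If $q$ is not safe, we choose $t\in J$ with $\ip{u^q(t)}{q-q^*}>\delta M$ and take that correction. By~\eqref{eq:norms} and~\eqref{eq:proj}, $\Phi$ decreases by more than
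\[
\frac{2\delta^2M}{k}-\frac{\delta^2M}{k}-\frac{\delta^2}{2W}\ge\frac{\delta^2M}{2k}\ge\frac{\delta^2}{2W}.
\]

If $q$ is safe, Lemma~\ref{lem:key} gives $\ip{w^q}{q^*-q}>2\delta$, and so $\ip{\tilde w}{q^*-q}>\delta$. By~\eqref{eq:norms}, $\|\tilde w\|_2^2\le W$. We take the ascent, and $\Phi$ decreases by more than
\[
\frac{2\delta^2}{W}-\frac{\delta^2}{W}-\frac{\delta^2}{2W}=\frac{\delta^2}{2W}.
\]

Since $0\le\Phi\le2M$, the walk has at all times made fewer than $K$ corrections and fewer than $T$ steps. The required child is therefore always in the tree, and the walk must end at a good node. Consequently, the node $q$ selected by the algorithm satisfies
\[
F(\xi^q(1))\ge(1-\delta)\,\alpha f(\ob)-4\delta .
\]

For $S\subseteq E$, let $\psi(S)$ be the expected value of $\hat f$ when the labeling step is applied to $S$ instead of $B$, with label $0$ for elements having $\bar p_e=0$. We may draw the labels of all elements in advance, so $\psi$ is an average of submodular functions. If $R$ contains each $e$ independently with probability $\bar p_e$, then $\Ex\,\psi(R)=F(\xi^q(1))$. Theorem~\ref{thm:round}(ii) thus gives $\Ex\,\hat f(\sol)\ge F(\xi^q(1))$. Since $|\sol|\le M$, we have $f(\sol)\ge\hat f(\sol)-\delta$. With $f(\ob)\ge1$, this yields
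\[
\Ex f(\sol)\ge(1-\delta)\,\alpha f(\ob)-5\delta\ge(\alpha-6\delta)f(\ob).
\]
The estimates fail with probability at most $\delta$, and $f(\sol)\ge0$ in any case. The ratio is therefore at least $\alpha-7\delta\ge\tau(k,\gamma)-\eps$. This proves Theorem~\ref{thm:upper}, and with it Theorem~\ref{thm:main}. \qed

\section{Conclusions}\label{sec:concl}
For fixed $k$ and $\gamma$, and objectives that are monotone and $k$-submodular on sets of at most $(1+\gamma)M$ elements, the approximation threshold under a matroid constraint is $\min\{\rho(\gamma),k/(2k-1)\}$. This measures how far the greedy guarantee of~\cite{Sakaue} can be improved for each enlargement of the sizes at which its hypotheses hold. The algorithm also applies to functions that are monotone and $k$-submodular everywhere. The lower bound $\rho(\gamma)$ for $\gamma<1$ concerns local functions only.

Two questions remain. The exponent of our running time depends on the fixed parameters, and we do not know whether this can be avoided. Also, one could require the hypotheses only on vectors that become feasible after deleting at most $\gamma M$ elements. These vectors lie in $D_\gamma$, so the lower bounds persist. We do not know whether they are still tight for all matroids when $0<\gamma<1$.

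\end{document}
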